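# Computational Information Bounds for High Dimensional Latent Variable Models: Efficient Inference Requires Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop an efficiency theory for polynomial-time inference in high dimensional latent variable models. There are three results. (i) In any i.i.d. model, every test is locally equivalent, to any fixed accuracy, to one that keeps a bounded number of bits per observation. These bits can be learned by calling the test as a black box. (ii) In Gaussian latent index models, any procedure that beats the information bound obtained by marginalizing a latent direction yields an algorithm that finds a vector correlated with that direction. This gives minimax and convolution theorems for polynomial-time estimators. For sparse mixtures it shows, with no complexity assumption, that the initialization assumed by high dimensional EM theory is necessary for efficiency. (iii) For the sparse Gaussian mixture, under a planted clique conjecture, we find the polynomial-time power envelope and variance bound with exact constants. In the hard regime, a coefficient is statistically detectable at size $n^{-1/2}$, but is detectable in polynomial time only at size $n^{-1/4}$.

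## 1 Introduction

Wang, Gu, Ning and Liu (2014) sought inference for high dimensional latent variable models that is both optimal and computationally feasible. Their truncated EM algorithm turns a good initialization into a near-minimax estimator. For large enough samples, their decorrelated score test then attains the semiparametric information bound.

The initialization is an assumption. For symmetric mixtures with $s$-sparse parameters in dimension $d$, it is believed impossible to compute in polynomial time when $s\log d\ll n\ll s^2$. Inference on one coefficient, however, asks for much less than a high dimensional direction. Could another algorithm reach the information bound without an initialization? If not, what is the right bound for feasible procedures? We answer both questions.

- **A model-free principle.** From any test $T$ and $O(Kn)$ observations we learn a map $\varphi$ that compresses each observation to $K$ bits. Up to an error of order $K^{-1/12}$, the local power of $T$ is that of a test based on the compressed data. The error does not depend on the sample size, the dimension or the test (Theorem 3.3).
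- **Necessity of initialization.** In Gaussian latent index models, polynomial-time procedures obey the information bound of the model in which all directions that cannot be initialized are marginalized out (Theorem 3.4 and Corollary 3.5). For sparse Gaussian mixtures and mixtures of regressions, at every fixed signal-to-noise ratio, any improvement on the marginal bound yields an initializer. Conversely, any initializer yields full efficiency (Theorem 3.6).
- **The exact price.** Let $\theta$ be one coordinate of the mean of a sparse Gaussian mixture, with $\sqrt n\log n\ll s\ll n/\log d$. Under a planted clique conjecture, the best polynomial-time power at $\theta^2=h/\sqrt n$ is
$$\Phi\big(h/\sqrt2-z_\delta\big).\tag{1.1}$$
As $\theta^2$ crosses the order $s\log d/n$, the information available in polynomial time jumps from $2\theta^2$ to a positive constant (Theorem 4.3).

**Comparison with Related Work:** The efficiency and minimax theory of high dimensional inference (Cai and Guo, 2017; Janková and van de Geer, 2018; Bellec and Zhang, 2022) does not restrict computation. Lower bounds for sparse mixtures (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023), including mixtures with noisy labels (Yi et al., 2016), concern detection or recovery of the whole signal. Xie and Huang (2026) study computational barriers for the rate of testing linear functionals in sparse regression. Ghandali (2026) states a Cramér–Rao inequality for linear classes of statistics, such as low-degree polynomials, in block models. We know of no earlier work that derives an initializer from an improvement in asymptotic variance, or that finds the polynomial-time power envelope for a mixture coefficient.

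Several ingredients have precedents. Klaassen (1987) showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Our construction needs no asymptotic linearity, and combines the jackknife calculation of Efron and Stein (1981) with subsample averaging (Bühlmann and Yu, 2002). Marcussen, Putterman and Vadhan (2025) describe the distinguishability of a fixed pair of product laws through a partition that depends on the pair. Our partition is learned from data, which matters because the nuisance parameter is unknown. Finding directions from gradients of a smoothed function follows De, Mossel and Neeman (2021). The reduction behind Theorem 4.3 uses the Gaussianization of Ma and Wu (2015) and the rotation and noise completion of Brennan and Bresler (2020).

**Notation:** A test is a possibly randomized $\{0,1\}$-valued procedure, or its acceptance probability. We write $Q^nT$ for its expectation under $n$ i.i.d. draws from $Q$. For functions, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the null law unless stated otherwise. Euclidean and operator norms are written $\|\cdot\|$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. Polynomial-time algorithms may use real arithmetic, Gaussian random numbers and advice of polynomial length. The dimension $d$ is at most polynomial in $n$.

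Section 2 gives the algorithms and models. Sections 3 and 4 state the results, which are proved in Section 5 and the appendices.

## 2 Methodology

We first turn a test into an initializer. We then introduce three models and give the reverse construction.

### 2.1 From a Test to an Initializer

Let $T(o_1,\dots,o_n;\zeta)$ be a test with random seed $\zeta$. We include in $\zeta$ a uniform permutation of the arguments. This makes $\mathbb E_\zeta T$ symmetric and leaves every $Q^nT$ unchanged.

**Algorithm 1** Extracting a Binary Feature

1. **Input:** $T$, a level $\Lambda\ge1$, and $2n-1$ observations $O_0$ and $O_{i,b}$, where $2\le i\le n$ and $b\in\{0,1\}$.
2. For $l=1,\dots,n$, draw independent fair bits $b_{2l},\dots,b_{nl}$ and a seed $\zeta_l$. Define
$$\psi(o)=\frac1n\sum_{l=1}^nT(o,O_{2,b_{2l}},\dots,O_{n,b_{nl}};\zeta_l),\qquad f(o)=\sqrt n\,\{\psi(o)-\psi(O_0)\}.$$
3. Draw $\tau$ uniformly from $[-\Lambda,\Lambda]$.
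4. **Output:** the function $\chi(o)=\mathbb 1\{f(o)>\tau\}$.

Evaluating $\chi$ takes $O(n)$ calls to $T$. Now suppose that $O=(W,X)$, where $W$ is low dimensional and $X\in\mathbb R^d$.

**Algorithm 2** Extracting an Initializer

1. **Input:** $T$, $\Lambda$, $\rho\in(0,1)$, and $2n$ observations.
2. Obtain $\chi$ from Algorithm 1. Let $w$ be the $W$-component of the remaining observation.
3. Draw independent $x,\xi_1,\dots,\xi_{nd}\sim N(0,I_d)$ and compute
$$\bar u=\frac1{nd}\sum_{l=1}^{nd}\chi\big(w,\rho x+\sqrt{1-\rho^2}\,\xi_l\big)\,\xi_l.$$
4. **Output:** $u=\bar u/\max\{1,\|\bar u\|\}$.

### 2.2 Applications to Latent Variable Models

Let $\gamma=rv$, where $v\in\mathbb R^d$ is an unknown $s$-sparse unit vector and $r>0$ is any fixed, known constant. Let $Z$ be a uniform sign. The scalar of interest is $\theta$.

**Gaussian Mixture Model:** $W=\theta Z+V_0$ and $X=Z\gamma+V$, with independent standard Gaussian noise. Put $D=W$.

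**Mixture of Regression Model:** $Y=Z(\theta D+\gamma^\top X)+V$, where $D,X,V$ are independent standard Gaussians. Put $W=(D,Y)$.

**Mixture of Regression with a Common Effect:** As above, but $Y=\theta D+Z\gamma^\top X+V$.

The first two are models of Wang et al. (2014) with $\beta^*=(\theta,\gamma)$. In all three, the score at $\theta=0$ is $S=D\,g(Y,t)$ with $t=\gamma^\top X$. Define the full and marginal information by
$$I=\mathbb E_0S^2,\qquad I_W=\mathbb E_0\big[\mathbb E_0(S\mid W)^2\big].$$
Section A.1 verifies the following table.

| Model | $g(y,t)$ | $I_W$ |
|---|---|---|
| Gaussian mixture | $\tanh t$ | $0$ |
| Mixture of regression | $y\tanh(yt)-t$ | $0$ |
| Common effect | $y-t\tanh(yt)$ | $1/(1+r^2)$ |

At $\theta=0$, $D$ is independent of the other observed variables. Hence $S$ is orthogonal to the scores for $\gamma$, and $I$ is the semiparametric efficient information. In each model $I>I_W$. In the third, $I\to1$ as $r\to\infty$.

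### 2.3 From an Initializer to a Test

An *initializer* is an algorithm whose output lies in the unit ball of $\mathbb R^d$.

**Algorithm 3** Score Test with a Weak Initializer

1. Run the initializer on $J$ disjoint batches of size $m$, obtaining $u_1,\dots,u_J$.
2. On $n'$ further observations compute $\widehat M=\frac1{n'}\sum_ia_i(X_iX_i^\top-I_d)$. Here $a_i=1$ for the Gaussian mixture and $a_i=\mathbb 1\{|Y_i|>1\}$ otherwise.
3. Truncate each $\widehat Mu_j$ to its $s$ entries of largest magnitude. Normalize the longest resulting vector to obtain $\widehat v$, using any unit vector if all are zero.
4. On the remaining observations set $\widehat g_i=g(Y_i,r\widehat v^\top X_i)$. Reject $\theta=0$ if
$$\Big|\sum_iD_i\widehat g_i\Big|>z_{\delta/2}\Big(\sum_i\widehat g_i^2\Big)^{1/2}.$$

Step 3 is the truncation step of Wang et al. (2014). Conditioning on the $\widehat g_i$ shows that the test has level exactly $\delta$, whether or not the initializer succeeds.

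## 3 Theory of Computation and Information

We use two conditions. Let $B=(B_1,B_2)\in\mathbb R^{d\times q}$ have orthonormal columns. The numbers of columns are fixed, and $B_1$ may be empty. The law $P_\theta$ of $(W,X)$ depends on the unknown $B$.

**Condition 3.1** Latent-Index. Under $P_\theta$, the pair $(W,B^\top X)$ has a law $R_\theta$ that does not depend on $n$, $d$ or $B$. The component of $X$ orthogonal to $B$ is standard Gaussian and independent of this pair. Moreover, $R_0\ll P_0^W\otimes N(0,I_q)$, where $P_0^W$ is the null law of $W$, and
$$\big\|\theta^{-1}(dR_\theta/dR_0-1)-S\big\|_4\to0\quad\text{as }\theta\to0.$$

No sparsity or symmetry is required. We call $O^{\rm vis}=(W,B_1^\top X)$ the visible data, and put
$$I_{\rm vis}=\|\mathbb E_0(S\mid O^{\rm vis})\|_2^2.$$

**Condition 3.2** Hidden-Directions. There are priors on $B$ under which every polynomial-time initializer $u$, given $2n$ observations from $P_0$, satisfies $\mathbb E\|B_2^\top u\|^2\to0$.

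This condition concerns only recovery. It allows the presence of the hidden structure to be easy to detect.

### 3.1 Main Results

The first theorem needs neither condition.

**Theorem 3.3.** Let $P$ be any distribution and $T$ any test based on $n$ observations. Run Algorithm 1 on $K$ independent samples from $P$ with $\Lambda=K^{1/6}$, and let $\varphi=(\chi_1,\dots,\chi_K)$. With $\varphi$ held fixed, put
$$T^\varphi=\mathbb E_{P^n}[T\mid\varphi(O_1),\dots,\varphi(O_n)].$$
Let $\mathcal Q_A$ consist of all laws $Q$ with $dQ/dP=1+S/\sqrt n$ and $\|S\|_4\le A$. Then
$$\mathbb E\sup_{Q\in\mathcal Q_A}|Q^nT-Q^nT^\varphi|\le C_AK^{-1/12},\tag{3.1}$$
where $C_A$ depends only on $A$. Consequently, for $Q\in\mathcal Q_A$,
$$Q^nT\le\mathbb E\,\Phi\Big(\Phi^{-1}(P^nT)+\|\mathbb E_P(S\mid\varphi)\|_2\Big)+C_AK^{-1/12}+o(1).\tag{3.2}$$
As $n\to\infty$, the last term vanishes uniformly in $P$, $Q$, $T$ and $K$.

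*Proof.* Given in §5.1. □

The quantity $\|\mathbb E_P(S\mid\varphi)\|_2^2$ is the Fisher information retained by the learned bits. Thus a polynomial-time test can use only information carried by features that are learnable in polynomial time from $O(n)$ observations. In latent index models, such features lead to directions.

**Theorem 3.4.** Assume Condition 3.1 and fix $H,\varepsilon>0$. There are $\Lambda,\rho,C,n_0$, depending only on $H$, $\varepsilon$ and the low dimensional model, with the following property. For all $n\ge n_0$, all $d$ and $B$, and every test $T$, the output $u$ of Algorithm 2 satisfies
$$\sup_{|h|\le H}\big|P^n_{h/\sqrt n}T-P^n_{h/\sqrt n}T^{\rm vis}\big|\le\varepsilon+C\big(\mathbb E_0\|B_2^\top u\|^2\big)^{1/2},\tag{3.3}$$
where $T^{\rm vis}=\mathbb E_0[T\mid O_1^{\rm vis},\dots,O_n^{\rm vis}]$.

*Proof.* Given in §5.1. □

Under Condition 3.2, the visible data therefore act as a sufficient statistic for polynomial-time procedures.

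**Corollary 3.5.** Assume Conditions 3.1 and 3.2, and let $B$ range over the support of the prior.

- If a polynomial-time test has $\limsup_n\sup_BP_0^nT\le\delta$, then for $h>0$,
$$\limsup_n\inf_BP^n_{h/\sqrt n}T\le\Phi\big(h\sqrt{I_{\rm vis}}-z_\delta\big).$$
- If $I_{\rm vis}>0$, every polynomial-time estimator satisfies, for $x>0$,
$$\sup_{F\subset\mathbb R\text{ finite}}\liminf_n\max_{h\in F}\sup_BP^n_{h/\sqrt n}\big(|\sqrt n\,\widehat\theta-h|>x\big)\ge2\Phi\big(-x\sqrt{I_{\rm vis}}\big).$$
- If in addition $\sqrt n\,\widehat\theta-h$ has the same limit law for every $h$, with $B$ drawn from the prior, then that law is a convolution of $N(0,1/I_{\rm vis})$ with a probability measure.

*Proof.* Given in §5.1. □

When $B_1$ is empty, these are the classical bounds for the model of $W$ alone. Any efficient procedure for that model attains them.

### 3.2 Implications for Specific Models

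Let $\mathcal V_n$ be any class of $s$-sparse unit vectors. An initializer is *successful* if
$$\liminf_n\inf_{v\in\mathcal V_n}\mathbb E_0(u^\top v)^2>0.$$
Write $\pi(x)=\Phi(x-z_{\delta/2})+\Phi(-x-z_{\delta/2})$ for the two-sided Gaussian power function.

**Theorem 3.6.** Consider any model of §2.2, with any fixed $r>0$.

1. Suppose a polynomial-time test has asymptotic level $\delta$ uniformly over $\mathcal V_n$ and, for some $h>0$,
$$\liminf_n\inf_{v\in\mathcal V_n}\min_\pm P^n_{\pm h/\sqrt n}T>\pi\big(h\sqrt{I_W}\big).$$
Then Algorithm 2, with suitable constants, is a successful polynomial-time initializer using $2n$ observations.
2. Suppose $s\log d=o(n)$ and a successful initializer uses $m=o(n)$ observations. Then Algorithm 3, with suitable $J$ and $n'$, has power tending to $\pi(h\sqrt I)$ at $\theta=h/\sqrt n$, for every $h$ and uniformly over $\mathcal V_n$. It runs in polynomial time if the initializer does.
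3. If $s\log d=o(n)$, exhaustive search is a successful initializer using $o(n)$ observations.

*Proof.* Given in §A.2. □

Up to the difference between $2n$ and $o(n)$ observations, beating the marginal bound, attaining the full bound and finding an initialization are the same computational problem. In the first two models $I_W=0$, so any nontrivial power at the scale $n^{-1/2}$ produces an initializer. In the third, root-$n$ inference is always feasible, but without an initializer the variance is larger by the factor $(1+r^2)I$.

## 4 Theory of Inference without Initialization

When $I_W=0$, Section 3 does not identify the scale at which feasible inference begins. We now find it for the Gaussian mixture. We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020), in its vanishing-advantage form.

**Conjecture 4.1.** Consider an $N_1\times N_2$ matrix whose rows form $k$ equal groups. Under the null, its entries are independent fair bits. Under the alternative, one row is chosen uniformly from each group, $s$ columns are chosen uniformly, and the resulting submatrix is set to one. Suppose that $N_1$ and $N_2$ are polynomially related, $k=o(\sqrt{N_1})$ and $s=o(\sqrt{N_2})$. Then the acceptance probabilities of any polynomial-time test under the two laws differ by $o(1)$.

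**Assumption 4.2.** For a fixed $\kappa\in(0,1]$,
$$\sqrt n\log n=o(s),\qquad s\log d=o(n),\qquad d\ge s^{2+\kappa}.$$

This regime lies outside the sample size condition of the inference theorems of Wang et al. (2014). Theorem 3.6 shows that an initialization still gives full efficiency here.

**Theorem 4.3.** Consider the Gaussian mixture model with any fixed $r>0$, with $v$ ranging over all $s$-sparse unit vectors. Assume Conjecture 4.1 and Assumption 4.2.

1. Every polynomial-time test of $\theta=0$ with uniform asymptotic level $\delta$ satisfies, for fixed $h\ge0$ and $\theta^2=(h+o(1))/\sqrt n$,
$$\limsup_n\inf_vP_\theta^nT\le\Phi\big(h/\sqrt2-z_\delta\big).$$
The test that rejects when $\sum_i(W_i^2-1)>z_\delta\sqrt{2n}$ attains this bound.
2. Suppose $n^{1/4}\theta_n\to\infty$ and $nr^2\theta_n^2\le\kappa^2s\log d/300$. Put $\theta_{n,h}=(\theta_n^2+h/\sqrt n)^{1/2}$. Every polynomial-time estimator satisfies, for $x>0$,
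$$\sup_{F\text{ finite}}\liminf_n\max_{h\in F}\sup_vP^n_{\theta_{n,h}}\Big(\sqrt{2n}\,\theta_n|\widehat\theta-\theta_{n,h}|>x\Big)\ge2\Phi(-x).$$
The estimator $(n^{-1}\sum_iW_i^2-1)_+^{1/2}$ attains this bound.
3. Suppose $\theta_n\to0$ and $\sqrt n\,\theta_n\to\infty$. There is an estimator with $\sqrt n(\widehat\theta-\theta_n)\Rightarrow N(0,1/I)$ uniformly in $v$. If $n\theta_n^2/(s\log d)\to\infty$, it can be chosen to run in polynomial time.

The attainment statements do not use the conjecture.

*Proof.* Parts 1 and 2 are proved in §5.2, and part 3 in §A.3. □

For example, take $s=n^{3/4}$ and $d=n^2$. A coefficient of size $n^{-1/3}$ is detected by exhaustive search with probability tending to one. No polynomial-time test has worst-case power asymptotically above its level.

## 5 Proof of Main Results

### 5.1 Proof of Results for Computation and Information

In the next two lemmas, Algorithm 1 is run on observations from $P$, and $O\sim P$ is independent of it. The first lemma explains why each position has two observations. Without the averaging over pairs, $\mathbb Ef(O)^2$ can be of order $n$, as it is for a parity test.

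**Lemma 5.1.** $\mathbb Ef(O)^2\le1$.

*Proof.* Write the Hoeffding decomposition of the symmetric function $\bar T=\mathbb E_\zeta T$ as $\sum_{k\ge0}\sum_{|J|=k}t_k(o_J)$. Since $0\le\bar T\le1$,
$$\sum_{k\ge1}\binom nk\|t_k\|_2^2\le\frac14.$$
Let $\bar\psi$ be the average of $\psi$ over the bits and seeds. Then
$$\bar\psi(o)-P\bar\psi=\sum_{k\ge1}\ \sum_{\substack{J\subset\{2,\dots,n\}\\|J|=k-1}}2^{-(k-1)}\sum_{b\in\{0,1\}^J}t_k\big(o,(O_{i,b_i})_{i\in J}\big).$$
Distinct summands involve distinct sets of independent variables, so they are orthogonal. Using $\binom{n-1}{k-1}=\frac kn\binom nk$ and $k2^{1-k}\le1$, we obtain
$$\mathbb E\operatorname{Var}_P\bar\psi=\sum_{k\ge1}\binom{n-1}{k-1}2^{1-k}\|t_k\|_2^2\le\frac1{4n}.$$
Given the observations, $\psi(o)-\bar\psi(o)$ has mean zero and variance at most $1/(4n)$. Hence $\mathbb E\operatorname{Var}_P\psi\le1/(2n)$. Finally, $\mathbb Ef(O)^2=2n\,\mathbb E\operatorname{Var}_P\psi$. □

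The second lemma shows that $T$ can separate two nearby laws only if $\chi$ is correlated with their difference.

**Lemma 5.2.** Let $Q_0,Q_1\in\mathcal Q_A$ have densities $1+S_0/\sqrt n$ and $1+S_1/\sqrt n$. Put $\Delta=S_1-S_0$. Then
$$|Q_1^nT-Q_0^nT|\le C_A\Big\{\Lambda^{-1/2}+\Lambda\big(\mathbb E\langle\chi,\Delta\rangle^2\big)^{1/2}\Big\}.$$

*Proof.* Let $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$, which belongs to $\mathcal Q_A$, and let $L=\prod_{i,b}(dQ_\lambda/dP)(O_{i,b})$. Expanding the fourth power of each factor gives
$$\mathbb EL^4\le\big(1+6A^2/n+4A^3/n^{3/2}+A^4/n^2\big)^{2n}\le C_A.$$
By change of measure, $\mathbb E[L\psi(o)]=Q_\lambda^{n-1}\bar T(o,\cdot)$. Symmetry of $\bar T$ and $P\Delta=0$ then give
$$\frac d{d\lambda}Q_\lambda^nT=\sqrt n\int\Delta(o)\,Q_\lambda^{n-1}\bar T(o,\cdot)\,dP(o)=\mathbb E[Lf(O)\Delta(O)].$$

Let $f_\Lambda$ be $f$ clipped to $[-\Lambda,\Lambda]$. Since $f_\Lambda=2\Lambda\mathbb E_\tau\chi-\Lambda$,
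$$|\mathbb E[Lf_\Lambda(O)\Delta(O)]|=2\Lambda|\mathbb E[L\langle\chi,\Delta\rangle]|\le C_A\Lambda\big(\mathbb E\langle\chi,\Delta\rangle^2\big)^{1/2}.$$
For the remainder, use Hölder's inequality, the independence of $L$ and $O$, and Lemma 5.1:
$$\mathbb E|L(f-f_\Lambda)(O)\Delta(O)|\le\{\mathbb Ef(O)^2\}^{1/2}\,\mathbb P(|f(O)|>\Lambda)^{1/4}\,\|L\|_4\|\Delta\|_4\le C_A\Lambda^{-1/2}.$$
Integrate over $\lambda\in[0,1]$. □

**Proof of Theorem 3.3:** On $L^2(P)$ define $\Gamma=\mathbb E(\chi\otimes\chi)$ and $\widehat\Gamma=K^{-1}\sum_j\chi_j\otimes\chi_j$. Since $\|\chi\|_2\le1$, we have $\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm HS}^2\le1/K$.

Fix $\varphi$ and $Q\in\mathcal Q_A$. Let $Q^\varphi$ have density $1+\mathbb E_P(S\mid\varphi)/\sqrt n$. Then $Q^\varphi\in\mathcal Q_A$ by Jensen's inequality, and $(Q^\varphi)^nT=Q^nT^\varphi$. The function $\Delta=S-\mathbb E_P(S\mid\varphi)$ is orthogonal to every $\chi_j$, so
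$$\langle\Delta,\Gamma\Delta\rangle=\langle\Delta,(\Gamma-\widehat\Gamma)\Delta\rangle\le A^2\|\widehat\Gamma-\Gamma\|_{\rm HS}.$$
Lemma 5.2 now bounds the supremum in (3.1) by $C_A\{\Lambda^{-1/2}+\Lambda\|\widehat\Gamma-\Gamma\|_{\rm HS}^{1/2}\}$. Taking expectations proves (3.1).

For (3.2), consider any sequence of null laws and densities $1+S_n/\sqrt n$ with $\|S_n\|_4\le A$ and $\|S_n\|_2\to\sigma$. A Taylor expansion and Lyapunov's theorem show that the log-likelihood ratio tends to $N(-\sigma^2/2,\sigma^2)$ under the null. By the Neyman–Pearson lemma, tests with level tending to $\delta$ have limiting power at most $\Phi(\Phi^{-1}(\delta)+\sigma)$. This function is continuous on $[0,1]\times[0,A]$, so a subsequence argument makes the bound uniform. Apply it to $P$ and $Q^\varphi$, and use (3.1). □

**Proof of Theorem 3.4:** Apply Lemma 5.2 with $P=P_0$, $Q_1=P_{h/\sqrt n}$ and $dQ_0/dP=\mathbb E_0(dQ_1/dP\mid O^{\rm vis})$. For large $n$, both laws lie in $\mathcal Q_A$ with $A=H(\|S\|_4+1)$. Also $Q_0^nT=Q_1^nT^{\rm vis}$. Put $\Delta_*=S-\mathbb E_0(S\mid O^{\rm vis})$. Condition 3.1 gives $\|\Delta-h\Delta_*\|_1\to0$ uniformly in $|h|\le H$. Thus the left side of (3.3) is at most
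$$C_A\Big\{\Lambda^{-1/2}+\Lambda H\big(\mathbb E\langle\chi,\Delta_*\rangle^2\big)^{1/2}+\Lambda\,o(1)\Big\}.\tag{5.1}$$

Let $\nu=P_0^W\otimes N(0,I_d)$ and $G=\Delta_*\,dP_0/d\nu$, so that $\langle\chi,\Delta_*\rangle=\int\chi G\,d\nu$. The function $G$ is a fixed integrable function of $(w,B^\top x)$. Because $\mathbb E_0(\Delta_*\mid O^{\rm vis})=0$, its Gaussian average over $B_2^\top x$ is zero.

Fix $\eta>0$. Truncating $G$ and subtracting the average over $B_2^\top x$ gives a bounded function $G'$ of $(w,B^\top x)$ with the same zero-average property and $\int|G-G'|\,d\nu\le\eta$. Define the Ornstein–Uhlenbeck operator
$$N_\rho F(w,x)=\mathbb E_\xi F\big(w,\rho x+\sqrt{1-\rho^2}\,\xi\big),\qquad\xi\sim N(0,I_d).$$
Choose $\rho<1$ with $\int|G'-N_\rho G'|\,d\nu\le\eta$. On functions of $(w,B^\top x)$, $N_\rho$ acts as the $q$-dimensional operator. These choices therefore do not depend on $d$ or $B$.

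Self-adjointness of $N_\rho$ and the Gaussian Poincaré inequality in the variables $B_2^\top x$ give
$$|\langle\chi,\Delta_*\rangle|\le2\eta+\Big|\int(N_\rho\chi)G'\,d\nu\Big|\le2\eta+\|G'\|_\infty\Big(\int\|B_2^\top\nabla_xN_\rho\chi\|^2d\nu\Big)^{1/2}.$$
Differentiating the Gaussian kernel yields $\nabla_xN_\rho\chi=\rho(1-\rho^2)^{-1/2}u_*$, where
$$u_*(w,x)=\mathbb E_\xi\big[\chi\big(w,\rho x+\sqrt{1-\rho^2}\,\xi\big)\xi\big],\qquad\|u_*\|\le1.$$
In Algorithm 2, $(w,x)\sim\nu$ is independent of $\chi$, and $\mathbb E\|\bar u-u_*\|^2\le1/n$. Projection onto the unit ball does not increase the distance to $u_*$. Hence
$$\big(\mathbb E\langle\chi,\Delta_*\rangle^2\big)^{1/2}\le2\eta+C_\eta\Big\{\big(\mathbb E_0\|B_2^\top u\|^2\big)^{1/2}+n^{-1/2}\Big\}.$$
Insert this in (5.1). Choose first $\Lambda$, then $\eta$, then $n_0$. □

**Proof of Corollary 3.5:** Given a procedure, define a randomized procedure on the visible data as follows. Draw $B$ from the prior, draw the full data from their $P_0$-conditional law given the visible data, and apply the original procedure.

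Consider any event concerning the output that can be checked in polynomial time. Apply (3.3) to its indicator and average over $B$. By Jensen's inequality and Condition 3.2, its probabilities under the two procedures differ by $o(1)$ for each fixed $h$.

The visible data follow a fixed model that is differentiable in quadratic mean, with information $I_{\rm vis}$. The three claims follow from Theorems 15.4, 8.11 and 8.8 of van der Vaart (2000). We use them with the events $\{T=1\}$, $\{|\sqrt n\,\widehat\theta-h|>x\}$ and $\{\sqrt n\,\widehat\theta-h\le x\}$, respectively. □

### 5.2 Proof of Results for Inference without Initialization

At $\theta\asymp n^{-1/4}$ the alternatives are not contiguous to the null, so Lemma 5.2 does not apply. The following reduction replaces it.

**Lemma 5.3.** Assume Conjecture 4.1 and Assumption 4.2, and let $nr^2\theta^2\le\kappa^2s\log d/256$. Let $v=\mathbf 1_{\mathcal S}/\sqrt s$, with $\mathcal S$ a uniform $s$-subset of $\{1,\dots,d\}$. Replacing $X_1,\dots,X_n$ by standard Gaussian vectors independent of $W_1,\dots,W_n$ changes the acceptance probability of any polynomial-time test by $o(1)$.

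*Proof.* Given in Appendix B. □

**Proof of Theorem 4.3, parts 1 and 2:** Feeding a procedure artificial Gaussian $X_i$ gives a randomized procedure based only on the $W_i$. By Lemma 5.3, this changes each of the finitely many prior-averaged error probabilities by $o(1)$. It remains to analyze the model for $W$.

With $a=\theta^2$, its log-density relative to $\phi$ is
$$\ell_a(w)=-a/2+\Psi(aw^2),\qquad\Psi(y)=\log\cosh\sqrt y=\sum_{j\ge1}\log\Big(1+\frac y{\pi^2(j-1/2)^2}\Big).$$
The first three derivatives of $\Psi$ are bounded on $[0,\infty)$, with $\Psi'(0)=1/2$ and $\Psi''(0)=-1/6$. Let $a_n\to0$ with $a_n\ge0$. Under $a_n$, the score has mean zero, variance tending to $1/2$ and bounded fourth moment. The mean second derivative tends to $-1/2$, and the third derivative is bounded by $Cw^6$. Therefore, for bounded $h$ with $a_n+h/\sqrt n\ge0$,
$$\sum_i\{\ell_{a_n+h/\sqrt n}(W_i)-\ell_{a_n}(W_i)\}=h\,U_n-h^2/4+o_{\mathbb P}(1),\qquad U_n\Rightarrow N(0,1/2).$$

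The bound in part 1 follows from the Neyman–Pearson lemma with $a_n=0$. For part 2, note that $\sqrt{2n}\,\theta_n(\theta_{n,h}-\theta_n)\to h/\sqrt2$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the stated bound, with limiting variance one.

Finally, $\sqrt n\,(n^{-1}\sum_iW_i^2-1-\theta^2)\Rightarrow N(0,2)$ whenever $\theta\to0$. This proves attainment in part 1. Since $\sqrt n\,\theta_n^2\to\infty$, the delta method proves it in part 2. □

## 6 Conclusion

The information that a feasible procedure can use is limited to what can feasibly be learned. For sparse mixtures, this makes initialization equivalent to efficient inference, up to the stated difference in sample size. Under the planted clique conjecture, the Gaussian mixture has an explicit polynomial-time efficiency theory at the slower scale $n^{-1/4}$. For mixtures of regressions we have proved the equivalence with initialization, but not an analogue of Theorem 4.3.

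## A Proof of Results for Specific Models

### A.1 Scores and Condition 3.1

Take $B=B_2=v$. The structural requirements of Condition 3.1 follow from the definitions, since all densities are positive. In the three models, the complete-data likelihood ratios are
$$e^{\theta ZW-\theta^2/2},\qquad e^{\theta ZDV-\theta^2D^2/2},\qquad e^{\theta DV-\theta^2D^2/2},$$
where $V=Y-Zt$ in the last two. Each is differentiable at zero in $L^4$ by dominated convergence, because $\mathbb Ee^{c|DV|}<\infty$ for small $c$. The observed-data ratio is its conditional expectation, so it inherits this property.

The scores follow from $\mathbb E_0(Z\mid X)=\tanh t$ in the first model and $\mathbb E_0(Z\mid X,Y)=\tanh(Yt)$ in the others. Given $W$, the null law of $t$ is symmetric. In the first two models $g$ is odd in $t$, so $I_W=0$. In the third, $\mathbb E_0(S\mid W)=DY/(1+r^2)$.

No score is a function of $W$ alone, so $I>I_W$. In the third model, $I=1-\mathbb E_0\operatorname{Var}_0(V\mid Y,t)$. Given $t$, the expected conditional variance is at most one and vanishes as $|t|\to\infty$. Hence $I\to1$ as $r\to\infty$.

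### A.2 Proof of Theorem 3.6

**Part 1.** The test $T^{\rm vis}$ depends only on the $W_i$ and has the same level as $T$. Apply the Neyman–Pearson lemma against the equal mixture of the alternatives $\pm h/\sqrt n$. By local asymptotic normality, the average power of $T^{\rm vis}$ is at most $\pi(h\sqrt{I_W})+o(1)$, uniformly in $v$. The left side of (3.3) is therefore bounded away from zero. Choose $\varepsilon$ below half of this lower bound.

**Part 2.** Choose $J\to\infty$ and $n'$ with $Jm+n'=o(n)$ and $s\log(dJ)=o(n')$. We first work under $P_0$, along an arbitrary sequence $v\in\mathcal V_n$. For some $c>0$ and all large $n$, each $u_j$ has $(u_j^\top v)^2\ge c$ with probability at least $c$. Thus $\max_j(u_j^\top v)^2\ge c$ with probability tending to one.

The component of $X$ orthogonal to $v$ is independent noise, so $\mathbb E\widehat M=c_rvv^\top$. For the Gaussian mixture, $c_r=r^2$. For the regressions, $c_r>0$ because $\mathbb P(|Y|>1\mid v^\top X)$ is strictly increasing in $(v^\top X)^2$. Bernstein's inequality gives
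$$\max_j\|\widehat Mu_j-c_r(u_j^\top v)v\|_\infty=O_{\mathbb P}\big(\sqrt{\log(dJ)/n'}\big).$$

If $x$ is $s$-sparse and $\|y-x\|_\infty\le e$, then truncating $y$ to its $s$ largest entries gives
$$\|\operatorname{trunc}(y)-x\|\le\sqrt{5s}\,e.\tag{A.1}$$
Indeed, retained entries have error at most $e$. If a support entry is discarded, some entry outside the support is retained, so the discarded entry of $x$ has size at most $2e$.

It follows that $\min_\pm\|\widehat v\mp v\|\to0$ in probability. Each $g$ is continuous, has at most linear growth, and is even or odd in $t$. Thus $g(Y,r\widehat v^\top X)$ tends in $L^2(P_0)$ to $g(Y,t)$ up to sign, in probability. Since the $D_i$ are independent and centered,
$$\frac{|\sum_iD_i\widehat g_i|}{(\sum_i\widehat g_i^2)^{1/2}}=\frac{|\sum_{i=1}^nS(O_i)|}{\sqrt{nI}}+o_{\mathbb P}(1).$$
By contiguity and Le Cam's third lemma, the limit under $h/\sqrt n$ is $|N(h\sqrt I,1)|$.

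**Part 3.** Compute $\widehat M$ from $m$ observations, where $s\log d\ll m\ll n$. Maximize $u^\top\widehat Mu$ over $s$-sparse unit vectors. Apply Bernstein's inequality on a $1/4$-net for each support, with at most $(9d)^s$ points in total. This gives
$$\sup_u|u^\top(\widehat M-c_rvv^\top)u|=O_{\mathbb P}\big(\sqrt{s\log d/m}\big).$$
Hence the maximizer satisfies $(u^\top v)^2\to1$ in probability. □

### A.3 Proof of Theorem 4.3, Part 3

The law of $X$ does not depend on $\theta$. By §A.2, exhaustive search on $o(n)$ observations gives a unit vector $\widehat v$ with $|\widehat v^\top v|\to1$.

If $n\theta_n^2\gg s\log d$, we can instead average $W_iX_i$ over $n'=o(n)$ observations, with $n'\theta_n^2\gg s\log d$. The mean is $\theta_nrv$, and the entrywise error is $O_{\mathbb P}(\sqrt{\log d/n'})$. By (A.1), truncation and normalization give such a $\widehat v$ in polynomial time.

On the remaining observations put $x_i=\widehat v^\top X_i$, and let bars denote averages. With $\xi\sim N(0,1)$, define
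$$F(b)=\mathbb E\tanh\{r(b+\xi)\},\qquad\widehat b=\big(\overline{x^2}-1\big)_+^{1/2},\qquad\widehat\theta=\frac{\big|\overline{W\tanh(rx)}\big|}{F(\widehat b)}.$$
The estimator does not depend on the sign of $\widehat v$, so we may assume $b=\widehat v^\top\gamma\to r$. Given $\widehat v$, the variable $W\tanh(rx)$ has mean $\theta_nF(b)$, variance tending to $I$ and bounded fourth moment. Also,
$$F(r)=\mathbb E[Z\,\mathbb E(Z\mid X)]=I.$$
Since $\sqrt n\,\theta_n\to\infty$, the absolute value has no effect with probability tending to one. Since $F$ is Lipschitz and $\widehat b-b=O_{\mathbb P}(n^{-1/2})$, replacing $\widehat b$ by $b$ changes $\widehat\theta$ by $O_{\mathbb P}(\theta_n/\sqrt n)=o_{\mathbb P}(n^{-1/2})$. The central limit theorem gives limiting variance $I/I^2=1/I$. □

## B Proof of Lemma 5.3

Choose integers $\omega\to\infty$ with $\omega\le\log n$ and $\omega\sqrt n\log n=o(s)$. Set
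$$k=\lceil\sqrt n\rceil,\qquad N_1=k^2\omega,\qquad N_2=s^2\omega.$$
Conjecture 4.1 applies to these parameters. We map its two laws to the two laws of the lemma, up to $o(1)$ in total variation. Let $\mathcal R$ and $\mathcal C$ denote the planted rows and columns.

We use the following fact twice. If $\|A\|\le1$ and $G,\Xi$ are independent standard Gaussian matrices, then
$$AG+(I-AA^\top)^{1/2}\Xi\ \text{ is standard Gaussian.}\tag{B.1}$$
On any failure event below, the reduction returns an arbitrary output.

**Step 1: Gaussianization.** Let $\mu=c/\sqrt{\log n}$. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$, obtained by rejection sampling.

The discarded negative part has mass at most $\Phi(\mu/2-\log2/\mu)$. For small $c$, this is $o(1/(N_1N_2))$. We may therefore assume that we hold
$$M=\mu\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal C}^\top+G$$
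under the alternative, and $M=G$ under the null.

**Step 2: Latent labels.** Draw $W_1,\dots,W_n$ from their law under $\theta$. Put $m_i=\mathbb E(Z\mid W=W_i)=\tanh(\theta W_i)$. Split the sample indices into $k$ groups of size at most $k$.

When sample $i$ and row $j$ belong to corresponding groups, draw an independent sign $Z_{ij}$ with mean $m_i$, and put $E_{ij}=Z_{ij}-m_i$. Set all other entries of $E\in\mathbb R^{n\times N_1}$ to zero. Each group contains exactly one planted row, so
$$E\mathbf 1_{\mathcal R}=\mathbf Z-m,$$
where the pairs $(W_i,Z_i)$ are i.i.d. with the required law.

Given the $W_i$, each of the $k$ blocks of $E$ has independent centered entries bounded by $2$, and size at most $k\times k\omega$. By Theorem 4.4.5 of Vershynin (2018), each block has norm at most $C\sqrt{k\omega}$, except with probability $2e^{-k\omega}$. Thus, with probability tending to one, $A=\sqrt2\,rE/(\mu\sqrt s)$ satisfies
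$$\|A\|^2=O(\omega\sqrt n\log n/s)=o(1).$$
Set $M_1=AM+(I-AA^\top)^{1/2}\Xi$. By (B.1), under the alternative,
$$M_1=\sqrt{2/s}\;r(\mathbf Z-m)\mathbf 1_{\mathcal C}^\top+G_1,$$
with independent standard Gaussian noise $G_1$. Under the null, $M_1=G_1$.

**Step 3: Placing the columns.** We must add the missing mean $m$ to the planted columns without knowing them. To do so, we place the columns so that we obtain a noisy indicator of their positions.

Set $\lambda=(\kappa/8)\sqrt{\log d}$ and $p=2N_2/d$. Draw $y\sim N(0,I_d)$. Mark each $j\le d$ independently with probability $\min\{1,pe^{\lambda y_j-\lambda^2/2}\}$. Choose a uniform injection $\iota$ from $\{1,\dots,N_2\}$ into the marked positions, and let $\mathcal S=\iota(\mathcal C)$.

We claim that the law of $(\mathcal S,y)$ is within $o(1)$ of the law under which
$$\mathcal S\text{ is uniform},\qquad y\mid\mathcal S\sim N(\lambda\mathbf 1_{\mathcal S},I_d).\tag{B.2}$$

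For large $n$, Assumption 4.2 gives $\log(1/p)\ge(\kappa/4)\log d$. The unconditional marking probability is $p'=p(1-\eta)$, where
$$0\le\eta\le\Phi\big(\lambda/2-\log(1/p)/\lambda\big)\le1/d.$$
The density $f_1$ of a marked coordinate is at most $\phi(\cdot-\lambda)/(1-\eta)$. It is therefore within $\eta$ of $N(\lambda,1)$ in total variation. The number $N'$ of marks equals $dp'\{1+O_{\mathbb P}(N_2^{-1/2})\}$, so the injection exists with probability tending to one.

Compare the construction with a second one. In it, $\mathcal S$ is chosen uniformly, its positions are marked and given density $f_1$, and the other positions are generated as before. On $\{N'\ge N_2\}$, the likelihood ratio of the second law of $(\mathcal S,\text{marks},y)$ to the first is
$$\frac{\binom{N'}s}{\binom ds(p')^s}=\prod_{i=0}^{s-1}\frac{N'-i}{(d-i)p'}=\big\{1+O_{\mathbb P}(N_2^{-1/2})\big\}^s.$$
This tends to one in probability because $s=o(\sqrt{N_2})$. Replacing $f_1$ by $N(\lambda,1)$ on $\mathcal S$ costs at most $s\eta=o(1)$. This proves (B.2).

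**Step 4: Restoring the mean.** Form $\widetilde M_1\in\mathbb R^{n\times d}$ by placing the columns of $M_1$ according to $\iota$ and filling the others with standard Gaussian noise. Put $a=\sqrt2\,rm/(\lambda\sqrt s)$.

Since $\theta\to0$, we have $\|m\|^2\le\theta^2\sum_iW_i^2\le2n\theta^2$ with probability tending to one. On this event,
$$\|a\|^2\le\frac{256\,nr^2\theta^2}{\kappa^2s\log d}\le1.$$
With a fresh standard Gaussian matrix $\Xi'$, output $W_1,\dots,W_n$ and the rows of
$$\mathbf X=\frac{\widetilde M_1+ay^\top+(I-aa^\top)^{1/2}\Xi'}{\sqrt2}.$$

The noise in $\widetilde M_1$ is independent of the $W_i$, $\mathbf Z$, $\mathcal S$ and $y$. The pair $(\mathcal S,y)$ is independent of the $W_i$ and $\mathbf Z$. Under the alternative, (B.1) and (B.2) therefore give, up to $o(1)$ in total variation,
$$\mathbf X=r\mathbf Z\,\mathbf 1_{\mathcal S}^\top/\sqrt s+\text{independent standard Gaussian noise}.$$
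This is the Gaussian mixture model. Under the null, $y$ is standard Gaussian, so $\mathbf X$ is standard Gaussian and independent of the $W_i$.

All steps run in polynomial time. A test separating the two output laws would contradict Conjecture 4.1. □
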